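\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\LE}{L^{\rm E}}
\newcommand{\LB}{L^{\rm B}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}

\title{The Value of Knowing the Speed-up Functions\\ in Core Allocation for Malleable Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider $c$ cores that serve a Poisson stream of malleable jobs with exponential sizes. Each job belongs to one of $m$ classes, and each class has its own concave speed-up function. Recent work shows how to estimate these functions and use them to allocate cores. We ask how much this knowledge can be worth, measured by the factor by which it reduces the long-run mean response time.

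\medskip\noindent
At any fixed load and for fixed $m$, the largest possible gain over equal sharing is of order $c^{(m-1)/(2m-1)}$. With arbitrarily many classes it is of order $\sqrt c/\log c$. We also compare with the best policy that knows the workload but cannot see the class of a job. The largest gain is then of order $c^{1/3}$ for two classes, and of order $(c\log c)^{1/3}$ for arbitrarily many. These statements follow from upper and lower bounds that match up to absolute constants for every number of cores and every load.
\end{abstract}

\section{Introduction}

A \emph{malleable} job can run on any number of cores, and this number may change while the job is in service. Its \emph{speed-up function} gives the rate at which it progresses on a given allocation. When different jobs have different speed-up functions, a scheduler that knows them can direct cores to the jobs that use them well. A scheduler that does not know them can still divide the cores equally among the jobs present, a policy known as {\sc equi}. The subject of this paper is the gap between these two schedulers.

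For Poisson arrivals and exponential sizes, Berg, Dorsman and Harchol-Balter \cite{BDH} proved that {\sc equi} is optimal if there is a single speed-up function. They showed that this fails for two functions, and computed optimal policies numerically from a Markov decision process. Optimal policies have since been identified for speed-up functions that are linear up to a cap and then flat \cite{elastic,BMWH}. Li, Harchol-Balter and Berg \cite{LHB} obtained asymptotically optimal policies for general concave functions in the mean-field regime, where the functions are held fixed as the system grows. In their experiments {\sc equi} does not approach the optimum.

These optimal policies take the speed-up functions as input. Bodas, Dorsman, Mandjes and Ravner \cite{BDMR} point out that this input is often unavailable. For two observable classes, they estimate the speed-up parameters from the departure process and repeatedly solve the decision process of \cite{BDH}. Their work prompts a question that comes before the choice of an estimator: \emph{if the speed-up functions were learned perfectly, how much could be gained?}

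The closest results that we know of concern adversarial input. Edmonds \cite{Edmonds} showed that {\sc equi} is constant-competitive if its cores are more than twice as fast as those of the optimum. Edmonds and Pruhs \cite{EP} reduced the required speed to $1+\eps$ with a different policy. Without extra speed, no policy that is ignorant of the jobs has a bounded competitive ratio \cite{Edmonds}. These results do not settle the stochastic question, in which both schedulers have the same cores and neither knows job sizes or future arrivals. We are not aware of earlier work that determines the order of the gap in that setting, even for two classes.

We make three contributions. First, we determine the worst-case ratio between {\sc equi} and the optimum, up to absolute constants, as a function of the number of cores, the load and the number of classes. At fixed load, every additional class changes the exponent. Second, we prove lower bounds for all \emph{blind} policies, which may know the whole workload and use the whole history, but do not see the class of a job. For two classes, none has a better worst-case order than {\sc equi}. Third, we give a two-stage blind policy whose worst-case order is optimal when the number of classes is unrestricted. Table~\ref{tab} shows the results at fixed load.

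\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & two classes & $m\ge3$ classes, $m$ fixed & any number of classes\\
\midrule
{\sc equi} & $c^{1/3}$ & $c^{(m-1)/(2m-1)}$ & $\sqrt c/\log c$\\
best blind policy & $c^{1/3}$ & between $c^{1/3}$ and $(c\log c)^{1/3}$ & $(c\log c)^{1/3}$\\
\bottomrule
\end{tabular}
\caption{Order of the worst-case ratio to the optimal mean response time, at fixed load.}
\label{tab}
\end{table}

Several of our tools are borrowed. The comparison with product-form systems follows Bonald and Prouti\`ere \cite{BP}. Quadratic test functions give bounds for all policies in \cite{BPT}, and the recovery of a queue length from truncated workloads appears in \cite{SGH}. Our unfavourable workloads combine poorly parallelizable jobs that absorb cores, as in \cite{Edmonds}, with the heavy-traffic advantage of favouring short jobs, as in \cite{LWZ}. The two-stage policy is a relative of multilevel processor sharing \cite{Kleinrock}.

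Section~\ref{sec:model} describes the model and states the results. Section~\ref{sec:upper} bounds the loss of {\sc equi}. Section~\ref{sec:lower} constructs the unfavourable workloads, and Section~\ref{sec:policy} analyses the two-stage policy. Section~\ref{sec:conclusion} concludes.

\section{Model description, objective, and main results}\label{sec:model}

In this section we fix the model, define the two ratios under study, and state their orders.

\subsection{Model description}

There are $c\ge1$ cores, which can be divided continuously. Jobs of class $i$ arrive as a Poisson process of rate $\lambda_i>0$, independently for finitely many classes, and no job is blocked. Sizes are independent and exponential with a common mean, which we take to be $1$. A class-$i$ job that holds $z$ cores progresses at rate $s_i(z)$. The function $s_i$ is nondecreasing and concave on $[0,\infty)$, with $s_i(z)=z$ for $z\le1$. Hence $s_i(z)/z$ is nonincreasing and at most $1$. We call the family $(\lambda_i,s_i)_i$ a \emph{workload}, and put
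\[
\lambda:=\sum_i\lambda_i,\qquad \rho:=\lambda/c<1,\qquad \delta:=1-\rho,\qquad y:=\delta\sqrt\lambda .
\]
The quantity $y$ is of order one in the Halfin--Whitt regime \cite{HW}.

The system starts empty. A \emph{policy} divides at most $c$ cores among the jobs present. It may depend on the workload, on an independent random seed, and on the classes, arrival times and past departure times of the jobs that have arrived. It does not see job sizes. A policy is \emph{blind} if it does not use the classes of the jobs. The blind policy {\sc equi} gives $c/N$ cores to each of the $N$ jobs present.

\subsection{Objective}

With $N(t)$ the number of jobs at time $t$, the cost of a policy $\pi$ is
\[
L(\pi):=\limsup_{T\to\infty}\frac1T\int_0^T\E N(t)\,\mathrm dt .
\]
By Little's law, in steady state a ratio of costs is a ratio of mean response times. Let $L^*$ be the infimum of the cost over all policies, $\LB$ the infimum over blind policies, and $\LE$ the cost of {\sc equi}. For given $c$ and $\rho$, define
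\[
\cE_m:=\sup\frac{\LE}{L^*},\qquad \cB_m:=\sup\frac{\LB}{L^*},
\]
where the suprema run over workloads of load $\rho$ with at most $m$ classes. For $m=\infty$, any finite number of classes is allowed. Thus $\cE_m$ is the most that knowledge of the speed-up functions can gain over equal sharing, and $\cB_m$ is the most that can be gained by knowing which job has which function. Both are nondecreasing in $m$, and $1\le\cB_m\le\cE_m$. By \cite{BDH}, $\cE_1=1$.

\subsection{Main results}

We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$, and $f\asymp g$ if $f\lesssim g\lesssim f$. In particular, the constants do not depend on $c$, $\rho$ or $m$. We have not optimized them, and some are very large. For $v>0$, let
\[
\ell_q(v):=q\big(v^{1/q}-1\big),\qquad \ell_\infty(v):=\log v .
\]
As $q$ increases from $1$ to $\infty$, $\ell_q(v)$ decreases from $v-1$ to $\log v$.

\begin{theorem}[Equal sharing]\label{thm:equi}
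If $y\ge2$ and $2\le m\le\infty$, then
\[
\cE_m\asymp\frac{\sqrt\lambda}{\ell_{2m-1}(y)} .
\]
\end{theorem}

\begin{theorem}[Blind policies]\label{thm:blind}
If $y\ge2$, then
\[
\cB_2\asymp\Big(\frac{\lambda}{\delta}\Big)^{1/3}\asymp\cE_2,
\qquad
\cB_\infty\asymp\Big(\frac{\lambda\log y}{\delta}\Big)^{1/3}.
\]
\end{theorem}

\begin{theorem}[Remaining loads]\label{thm:heavy}
For all $c$ and $\rho$,
\[
\frac{1+\delta\lambda}{1+y^2}\lesssim\cB_2\le\cE_\infty\lesssim1+\delta\lambda .
\]
Hence $\cB_m\asymp\cE_m\asymp1+\delta\lambda$ whenever $y\le2$ and $2\le m\le\infty$.
\end{theorem}

For every $m\ge2$, the largest value over all loads is therefore of order $\sqrt c$, and this order is reached when $1-\rho\asymp c^{-1/2}$.

\begin{remark}\label{rem:large}
Let $y_0$ be an absolute constant. For $2\le y\le y_0$, all the expressions in the three theorems are of order $\sqrt\lambda$, because $\delta\lambda=y\sqrt\lambda$ and $(\lambda/\delta)^{1/3}=y^{-1/3}\sqrt\lambda$. Given Theorem~\ref{thm:heavy}, it thus suffices to prove the other two theorems for $y\ge y_0$. Note also that $\ell_3(y)\asymp y^{1/3}$ for $y\ge2$, so Theorem~\ref{thm:equi} yields $\cB_2\le\cE_2\asymp(\lambda/\delta)^{1/3}$. \hfill$\spadesuit$
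\end{remark}

\section{Bounding the loss of equal sharing}\label{sec:upper}

In this section we prove the upper bounds of Theorems~\ref{thm:equi} and~\ref{thm:heavy}. We first bound the cost of {\sc equi} through a scalar function of the workload. We then show that a policy which does much better must run the system close to saturation. Its cost can then be bounded from below, one class at a time.

\subsection{Comparison with product-form systems}

For real $n\ge1$, define
\[
A(n):=\sum_i\frac{\lambda_i}{s_i(c/n)} .
\]
This would be the mean number of jobs if every job held $c/n$ cores. The function $A$ is continuous, and $A(n)=\rho n$ for $n\ge c$.

For $0<a<n$, let $Q_{n,a}$ be a random variable with $\mathbb P(Q_{n,a}=j)$ proportional to $a^j/\prod_{l=1}^j\min\{l,n\}$, for $j\ge0$. From $j=\lceil n\rceil-1$ onwards these probabilities are geometric with ratio $a/n$, so
\begin{equation}\label{eq:geom}
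\E\big(Q_{n,a}-\lceil n\rceil+1\big)^+\le\frac{a}{n-a}.
\end{equation}

\begin{lemma}\label{lem:equi}
Let $n\ge1$. If $A(n)<n$, then $\LE\le\lceil n\rceil-1+A(n)/(n-A(n))$. If $A(n)\ge n$, then $\LE\ge n/4$.
\end{lemma}

\begin{proof}
Since $s_i(z)$ is nondecreasing and $s_i(z)/z$ is nonincreasing,
\[
s_i(c/n)\min\{1,n/N\}\le s_i(c/N)\le s_i(c/n)\max\{1,n/N\}.
\]
Consider three systems with the same arrivals and sizes, in which these three expressions are the speeds of a class-$i$ job when $N$ jobs are present. All speeds are nonincreasing in $N$. By induction over arrivals and departures, the remaining size of each job is ordered across the systems, and hence so are the numbers of jobs.

The outer systems have speeds of the form $s_i(c/n)g(N)$. With $a_i:=\lambda_i/s_i(c/n)$, detailed balance shows that $\prod_i(a_i^{N_i}/N_i!)\big/\prod_{l=1}^Ng(l)$ is an invariant measure. The total number of jobs thus has weights $A(n)^j/\prod_{l=1}^j\big(l\,g(l)\big)$.

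In the slower system this is the law of $Q_{n,A(n)}$, and \eqref{eq:geom} gives the first claim. In the faster system $l\,g(l)=\max\{l,n\}$. If $A(n)\ge n$, its weights are nondecreasing on $\{0,\dots,\lfloor n\rfloor\}$, so the mean is at least $\lfloor n\rfloor/2\ge n/4$.
\end{proof}

\subsection{Constraints satisfied by every policy}\label{sec:constraints}

Fix a policy of finite cost $L$, and put $\Lambda:=L+1$. Let $N_i$, $C_i$ and $d_i$ be the number of class-$i$ jobs, the number of cores they hold, and their total speed, which is also their departure rate.

Because $L<\infty$, there are times $T_r\to\infty$ along which $\E N(T_r)$ is bounded. We write $\av Z$ for the limit of $T_r^{-1}\int_0^{T_r}\E Z(t)\,\mathrm dt$, passing to a subsequence so that the finitely many limits used in a given argument exist. With $L_i:=\av{N_i}$ and $c_i:=\av{C_i}$,
\[
\av{d_i}=\lambda_i,\qquad \sum_iL_i\le L,\qquad \sum_ic_i\le c .
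\]
We have $d_i\le N_is_i(c)$. Also $\sum_id_i\le c$, so $N$ stochastically dominates an M/M/1 queue of load $\rho$. These two facts give
\begin{equation}\label{eq:trivial}
L\ge A(1),\qquad \Lambda\ge1/\delta .
\end{equation}

For the rest of this subsection, fix $n\in[1,c)$ with $A(n)\ge n-1$, and set
\[
R:=n/\Lambda,\qquad z:=c/n>1,\qquad a_i:=\lambda_i/s_i(z),\qquad f_i:=a_i/n .
\]
Let $H:=\{i:L_i\le a_i/2\}$. These are the classes that the policy serves at least twice as fast as $z$ cores would. Put $\eps:=\big(1+\sum_{i\notin H}a_i\big)/n$. Then
\begin{equation}\label{eq:eps}
\frac1n\le\eps\le\frac2R,\qquad \sum_{i\in H}f_i\ge1-\eps .
\end{equation}
Let $\beta_i\in[0,1]$ be the right derivative of $s_i$ at $z$, and let $b_i:=s_i(z)-\beta_iz$. Concavity gives $s_i(v)\le b_i+\beta_iv$ for all $v\ge0$. Consequently,
\begin{equation}\label{eq:tangent}
b_i\ge1-\beta_i,\qquad d_i\le b_iN_i+\beta_iC_i .
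\end{equation}
If $\beta_i=0$, averaging gives $L_i\ge a_i$. Hence $\beta_i>0$ on $H$, where we define $x_i:=1/\beta_i\ge1$ and $u_i:=b_ix_i$. One may think of $x_i$ as the core-time that a job needs at the margin. We have
\begin{equation}\label{eq:xu}
u_i\ge x_i-1,\qquad \lambda_ix_i=a_i(z+u_i)=cf_i+a_iu_i .
\end{equation}

\begin{lemma}\label{lem:budget}
With $G:=\sum_{i\in H}f_i(x_i-1)$, we have
\[
\sum_{i\in H}f_i\le1,\qquad
\sum_{i\in H}a_iu_i\le2\eps c,\qquad
\sum_{i\in H}\frac{f_i}{x_i}\le\rho,\qquad
\delta-2\eps\le\rho G\le\frac{4\lambda}{R^2\Lambda}.
\]
\end{lemma}

\begin{proof}
Averaging \eqref{eq:tangent} gives $c_i\ge\lambda_ix_i-u_iL_i\ge cf_i+a_iu_i/2$ for $i\in H$. Summing and using \eqref{eq:eps} proves the first two claims. The third follows from $cf_i/x_i\le\lambda_i$.

Next, $G\le\sum_Ha_iu_i/n\le2\eps c/n\le4c/(R^2\Lambda)$. Finally, $\rho(x-1)\ge2-\rho-1/(\rho x)$ for all $x>0$. Taking $x=x_i$ and summing with weights $f_i$ gives $\rho G\ge(2-\rho)(1-\eps)-1\ge\delta-2\eps$.
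\end{proof}

The next lemma accounts for random fluctuations. For $x>0$, let $H_x:=\{i\in H:x_i\le x\}$ and
\[
F(x):=\eps+\sum_{i\in H\setminus H_x}f_i,\qquad
S(x):=\sum_{i\in H_x}f_ix_i,\qquad
\overline W(x):=\sum_{i\in H_x}x_iL_i .
\]

\begin{lemma}\label{lem:drift}
For every $x>0$,
\begin{equation}\label{eq:drift}
S(x)\le12F(x)\overline W(x)+4\eps x\le(12L+4)\,xF(x).
\end{equation}
If $F(x)\le1/2$, then $S(x)\ge1/(4\rho)$.
\end{lemma}

\begin{proof}
By \eqref{eq:eps}, $\sum_{H_x}f_i\ge1-F(x)$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:budget} give $(\sum_{H_x}f_i)^2\le\rho S(x)$, which proves the last claim. The second inequality in \eqref{eq:drift} holds because $\overline W(x)\le xL$ and $\eps\le F(x)$.

For the first inequality we may assume $H_x\neq\emptyset$, so that $\overline W(x)>0$. All sums below run over $H_x$. Let $W:=\sum x_iN_i$ and $M:=x+2\overline W(x)$. Define $\phi$ by $\phi(0)=0$ and $\phi'(v)=\min\{v,M\}$. This function is convex, and it is quadratic on $[0,M]$. The drift of $\phi(W)$ therefore satisfies
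\begin{align*}
&\sum\lambda_i\big(\phi(W+x_i)-\phi(W)\big)+\sum d_i\big(\phi(W-x_i)-\phi(W)\big)\\
&\qquad\ge\phi'(W)\Big(\sum\lambda_ix_i-\sum d_ix_i\Big)+\tfrac12\sum\lambda_ix_i^2\,\mathbf 1\{W\le M-x\}\\
&\qquad\ge-cF(x)W-M\sum u_iN_i+\tfrac c2S(x)\,\mathbf 1\{W\le2\overline W(x)\}.
\end{align*}
In the last step we used $\lambda_ix_i\ge cf_i$ and $\sum d_ix_i\le c+\sum u_iN_i$.

The jumps of $\phi(W)$ and their rates are bounded, and so is $\E\phi(W(T_r))\le Mx\,\E N(T_r)$. By Dynkin's formula the drift averages to zero. The indicator averages to at least $1/2$ by Markov's inequality. Moreover, $\sum u_iL_i\le\eps c$ by Lemma~\ref{lem:budget}. We obtain
\[
\tfrac14S(x)\le F(x)\overline W(x)+\eps\big(x+2\overline W(x)\big)\le3F(x)\overline W(x)+\eps x .\qedhere
\]
\end{proof}

\subsection{Proof of the upper bounds in Theorems \ref{thm:equi} and \ref{thm:heavy}}\label{sec:proofupper}

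Consider a workload with at most $m$ classes, $2\le m<\infty$, and a policy of finite cost $L$.

\medskip\noindent\emph{Step 1: reduction.}
If $L\le1/2$, then \eqref{eq:trivial} and Lemma~\ref{lem:equi} with $n=1$ give $\LE\le2L$. Otherwise $\Lambda\le3L$. By continuity there is an $n>1$ with $A(n)=n-1$. With $R=n/\Lambda$, Lemma~\ref{lem:equi} gives
\begin{equation}\label{eq:reduction}
\LE\le2n\le6RL .
\end{equation}
If $n\ge c$, then $n=1/\delta$ and $R\le1$. Both claimed upper bounds are at least $1$, so we may assume $n<c$. Section~\ref{sec:constraints} then applies, and $R\le\delta c$ by \eqref{eq:trivial}. Put $v:=\delta R/24$. In Steps 2 and 3 we prove that
\begin{equation}\label{eq:key}
v\,\ell_{2m-2}(v)\le3y .
\end{equation}
This is trivial for $v\le1$, so in those steps we assume $v>1$. In particular, $\eps<\delta/2$.

\medskip\noindent\emph{Step 2: only $m-1$ classes matter.}
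Label $H=\{1,\dots,k\}$ so that $x_1\le\dots\le x_k$. Define
\[
F_j:=\eps+\sum_{i=j+1}^kf_i,\qquad \theta_j:=\min\{F_j,\delta/2\},\qquad t_j:=\log(\theta_{j-1}/\theta_j)\ge0 .
\]
Since $\theta_0=\delta/2$ and $\theta_k=\eps$, we have $\sum_{j=1}^kt_j=\log(\delta/(2\eps))$. Set $t_j:=0$ for $j>k$. We claim that
\begin{equation}\label{eq:tsum}
t_1+\dots+t_{m-1}\ge\log v .
\end{equation}
If $k\le m-1$, this follows from $\eps\le2/R$. If $k=m$, then every class lies in $H$, so $\eps=1/n$. By \eqref{eq:drift} at $x=x_m$, we have $f_m\le(12L+4)F_m$, and hence $t_m\le\log(12\Lambda)$. The left side of \eqref{eq:tsum} is then at least $\log(\delta n/2)-\log(12\Lambda)=\log v$.

\medskip\noindent\emph{Step 3: combining the two lemmas.}
Let
\[
h(x):=\Big(\frac1{F(x)}-\frac2\delta\Big)^+=\sum_{j:\,x_j\le x}\Big(\frac1{\theta_j}-\frac1{\theta_{j-1}}\Big),
\qquad \bar x:=\frac1{32\rho\eps}.
\]
If $x\le\bar x$ and $h(x)>0$, then $F(x)\le1/2$, and Lemma~\ref{lem:drift} gives $12F(x)\overline W(x)\ge1/(8\rho)$. Thus $h(x)\le96\rho\overline W(x)$ for $x\le\bar x$, while $h(x)\le1/\eps$ for all $x$. Since $\int_0^\infty\overline W(x)x^{-2}\,\mathrm dx=\sum_HL_i\le L$, we find
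\begin{equation}\label{eq:cs1}
\sum_{j=1}^k\frac{\theta_{j-1}-\theta_j}{x_j\theta_j\theta_{j-1}}
=\int_0^\infty\frac{h(x)}{x^2}\,\mathrm dx\le96\rho L+\frac1{\eps\bar x}\le96\rho\Lambda .
\end{equation}
On the other hand, $\theta_{j-1}-\theta_j\le f_j$, so Lemma~\ref{lem:budget} gives
\begin{equation}\label{eq:cs2}
\sum_{j=1}^kx_j(\theta_{j-1}-\theta_j)\le G+\frac\delta2-\eps\le2G .
\end{equation}
The Cauchy--Schwarz inequality eliminates the $x_j$ from \eqref{eq:cs1} and \eqref{eq:cs2}:
\[
\sum_{j=1}^k\big(e^{t_j/2}-e^{-t_j/2}\big)
=\sum_{j=1}^k\frac{\theta_{j-1}-\theta_j}{\sqrt{\theta_j\theta_{j-1}}}
\le\sqrt{192\rho G\Lambda}\le\frac{28\sqrt\lambda}{R}.
\]
The left side is at least $\sum_{j=1}^{m-1}(e^{t_j/2}-1)$. By convexity and \eqref{eq:tsum}, this is at least $\ell_{2m-2}(v)/2$. Multiplying by $2v$ proves \eqref{eq:key}.

\medskip\noindent\emph{Step 4: solving for $R$.}
Let $y\ge2$, $q:=2m-2$ and $\eta:=\ell_{q+1}(y)/2$. If $\ell_q(v)\ge\eta$, then $v\le3y/\eta$ by \eqref{eq:key}. Otherwise $v<(1+\eta/q)^q$, and the arithmetic--geometric mean inequality gives
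\[
\eta v<\eta\Big(1+\frac\eta q\Big)^q\le\Big(\frac{q+2\eta}{q+1}\Big)^{q+1}\le\Big(1+\frac{2\eta}{q+1}\Big)^{q+1}=y .
\]
In both cases $R\le144\sqrt\lambda/\ell_{2m-1}(y)$. With \eqref{eq:reduction}, this is the upper bound of Theorem~\ref{thm:equi}. The case $m=\infty$ follows because $\ell_{2m-1}\ge\log$.

For Theorem~\ref{thm:heavy}, let $y$ be arbitrary. If $\rho\ge1/2$, then $R\le\delta c\le2\delta\lambda$. If $\rho<1/2$, then \eqref{eq:key} gives $v\le\max\{e,3y\}$, so $R\le48v\lesssim1+\sqrt\lambda\lesssim1+\delta\lambda$. \qed

\medskip

Lemma~\ref{lem:budget} also shows that much less is at stake for the two parametric families considered in \cite{BDMR}.

\begin{corollary}\label{cor}
Let the number of classes and the parameters $p_i\in[0,1]$ be arbitrary. If $s_i(z)=(1-p_i+p_i/z)^{-1}$ for $z\ge1$ (Amdahl's law), then $\LE\le36L^*/\delta$. If $s_i(z)=z^{p_i}$ for $z\ge1$, then $\LE\le12(1+2\log c)L^*/\delta$.
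\end{corollary}

\begin{proof}
As in Step 1, we may assume \eqref{eq:reduction} with $n<c$. Since $A(n)=n-1$,
\[
\delta c=z+\sum_ia_i\big(z-s_i(z)\big)\le\eps c+\sum_{i\in H}a_i\big(z-s_i(z)\big).
\]
For $i\in H$ we have $u_i\ge zb_i/s_i(z)$. Under Amdahl's law,
\[
\frac{b_i}{s_i(z)}=\frac{(1-p_i)z}{p_i+(1-p_i)z}\ge1-\frac{s_i(z)}z,
\]
so $z-s_i(z)\le u_i$. Under a power law, $b_i/s_i(z)=1-p_i$ and $1-s_i(z)/z\le(1-p_i)\log c$, so $z-s_i(z)\le u_i\log c$. Lemma~\ref{lem:budget} gives $\delta\le3\eps$ in the first case and $\delta\le(1+2\log c)\eps$ in the second. Now use $\eps\le2/R$ and \eqref{eq:reduction}.
\end{proof}

\section{Unfavourable workloads}\label{sec:lower}

In this section we prove all lower bounds, using one family of workloads. Classes $1,\dots,k$ have almost linear speed-up functions, and together need all but a fraction $\eps$ of the cores. A rare class $0$ cannot use many cores. An informed policy confines class $0$ to the spare capacity. A blind policy lets it absorb more than that, unless the system is crowded. The symbols $\eps$, $f_j$, $F_j$ and $x_j$ now denote design parameters, with roles parallel to those in Section~\ref{sec:upper}.

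\subsection{Construction}

Choose $k\ge1$, numbers $F_1>\dots>F_k=\eps>0$, and numbers $x_2,\dots,x_k$. With $F_0:=1$ and $f_j:=F_{j-1}-F_j$, we require
\begin{equation}\label{eq:conditions}
F_1\le\frac\delta2,\qquad \frac2\rho\le x_2\le\dots\le x_k,\qquad \sum_{j=2}^kf_jx_j\le\frac\delta\rho,\qquad \eps^2\lambda\ge\delta .
\end{equation}
The two middle conditions are void if $k=1$. Put $\lambda_0:=\eps\lambda/4$ and $\lambda_j:=cf_j/x_j$ for $j\ge2$. Let $\lambda_1$ make up the total rate $\lambda$, and put $x_1:=cf_1/\lambda_1$. The speed-up functions are
\[
s_0(z):=\min\{z,\sigma\},\qquad s_j(z):=\min\{z,1\}+\frac{(z-1)^+}{x_j}\quad(1\le j\le k),
\]
where $\sigma:=\delta/(2\eps)\ge1$. By \eqref{eq:conditions}, $\lambda\ge\lambda_1\ge\lambda(1-F_1/2)\ge3\lambda/4$. Therefore
\begin{equation}\label{eq:x1}
\max\Big\{1,\frac1{2\rho}\Big\}\le x_1\le\frac1\rho,\qquad
\sum_{j=1}^kf_jx_j\le\frac2\rho,\qquad
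\sum_{j=1}^kf_j(x_j-1)\le\frac{2\delta}\rho .
\end{equation}
We have thus defined a workload of load $\rho$ with $k+1$ classes.

\begin{lemma}\label{lem:informed}
With $x_{k+1}:=\infty$,
\[
L^*\le\frac{2\eps^2\lambda}\delta+\frac4\rho\sum_{j=1}^k\frac1{F_j}\Big(\frac1{x_j}-\frac1{x_{j+1}}\Big).
\]
\end{lemma}

\begin{proof}
Reserve $2\lambda_0\le\eps c/2$ cores for class $0$ and share them equally. Apply Lemma~\ref{lem:equi} to this subsystem with $n=2\lambda_0/\sigma=\eps^2\lambda/\delta\ge1$, for which $A(n)=n/2$. The cost of class $0$ is at most $\lceil n\rceil\le2n$.

On $c':=(1-\eps/2)c$ other cores, serve one job at a time, with preemptive priority in the order $1,\dots,k$. Run a class-$j$ job at speed exactly $c'/x_j$, which is feasible because $s_j(c')\ge c'/x_j$. Classes $1,\dots,j$ then form an M/G/1 queue of speed $c'$, in which class $i$ has exponential requirements of mean $x_i$. Let $L_i$ be the mean number of class-$i$ jobs. By memorylessness and the Pollaczek--Khinchine formula for the mean amount of work,
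\[
\sum_{i=1}^jx_iL_i=\frac{\sum_{i=1}^j\lambda_ix_i^2}{c'-\sum_{i=1}^j\lambda_ix_i}
=\frac{\sum_{i=1}^jf_ix_i}{F_j-\eps/2}\le\frac4{\rho F_j}.
\]
Multiply by $1/x_j-1/x_{j+1}\ge0$ and sum over $j$.
\end{proof}

\subsection{Proof of the lower bound in Theorem \ref{thm:equi}}

By Remark~\ref{rem:large} we may assume $y\ge3$. Let $k^*\ge1$ be the largest integer $k$ with $k^42^{2k+1}\le y^2$, and take $k:=\min\{m-1,k^*\}$. Define $r\ge2$ by $k^4r^{2k+1}=y^2$, and choose
\[
F_j:=\frac{\delta}{kr^j}\quad(1\le j\le k),\qquad x_j:=\frac{r^{j-1}}\rho\quad(2\le j\le k).
\]
Then $\eps^2\lambda=k^2r$, and $f_jx_j\le F_{j-1}x_j=\delta/(k\rho)$ for $j\ge2$. Hence \eqref{eq:conditions} holds. Since $1/(\rho x_jF_j)\le2kr/\delta$ for $1\le j\le k$, Lemma~\ref{lem:informed} gives $L^*\le10\eps^2\lambda/\delta$.

Let $n:=\eps\lambda/(4\delta)=k^2r/(4\delta\eps)\ge1$, so that $z:=c/n=4\delta/(\rho\eps)>\sigma$. By \eqref{eq:x1},
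\[
\frac{A(n)}n=\frac{\lambda_0}{\sigma n}+\sum_{j=1}^k\frac{f_jz}{z+x_j-1}
\ge2\eps+(1-\eps)-\frac1z\sum_{j=1}^kf_j(x_j-1)\ge1+\frac\eps2 .
\]
Lemma~\ref{lem:equi} gives $\LE\ge n/4$, and so
\[
\cE_m\ge\frac1{160\eps}=\frac{\sqrt\lambda}{160\,k\sqrt r}.
\]
It remains to check that $k\sqrt r\lesssim\ell_{2m-1}(y)$. If $k=m-1$, then $y^{1/(2k+1)}\ge\sqrt r\ge\sqrt2$, so $k\sqrt r\le ky^{1/(2k+1)}\le2\ell_{2m-1}(y)$. If $k=k^*$, maximality gives $y^2<64k^42^{2k+1}$, and hence $r<8$. Since $k\le\log_2y$, we then have $k\sqrt r\le5\log y\le5\ell_{2m-1}(y)$. \qed

\subsection{Proof of the lower bounds in Theorems \ref{thm:blind} and \ref{thm:heavy}}

A blind policy may infer the class of a job from the service that the job has survived. To hinder this, we place the $x_j$ closer together. Let $k\ge1$ and $\eps>0$ satisfy
\begin{equation}\label{eq:blindcond}
110^k\eps\le\delta,\qquad \eps^2\lambda\ge\delta,
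\end{equation}
and choose
\[
F_j:=2^{k-j}\eps\quad(1\le j\le k),\qquad x_j:=\frac{2k}{\rho(k-j+1)}\quad(2\le j\le k).
\]
Then $f_j=2^{k-j}\eps$ for $j\ge2$ and $\sum_{j\ge2}f_jx_j\le k2^k\eps/\rho$, so \eqref{eq:conditions} holds. For $j\ge2$ we have $1/x_j-1/x_{j+1}=\rho/(2k)$. Lemma~\ref{lem:informed} therefore gives
\begin{equation}\label{eq:optblind}
L^*\le\frac{2\eps^2\lambda}\delta+\frac8{2^{k-1}\eps}+\frac4{k\eps}\le\frac{2\eps^2\lambda}\delta+\frac{12}{k\eps}.
\end{equation}

\begin{lemma}\label{lem:blind}
For this workload, $\LB\ge e^{-110}\eps\lambda/\delta$.
\end{lemma}

\begin{proof}
Fix a blind policy of finite cost, with time averages as in Section~\ref{sec:constraints}. We may assume $L_1\le\eps\lambda/\delta$. We first show that class $0$ receives few cores, and then that this delays class $1$.

For a given job, let $\zeta(t)$ be the allocation that it would hold at age $t$ if its size were replaced by $\infty$, with everything else unchanged. As the policy is blind, the arrival time and the path $\zeta$ are independent of the class and size of this job. Until it departs, the job actually holds $\zeta(t)$ cores. Put
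\[
U(t):=\int_0^t\min\{\zeta(t'),1\}\,\mathrm dt',\qquad V(t):=\int_0^t(\zeta(t')-1)^+\,\mathrm dt' .
\]
Given $\zeta$, a job of class $j\ge1$ is present at age $t$ with probability $e^{-U(t)-V(t)/x_j}$. A job of class $0$ is present with probability at least $e^{-\sigma t}$.

\medskip\noindent\emph{Step 1: class $0$ receives few cores.}
For $j\ge1$, let $N_j'\le N_j$ be the sum, over the class-$j$ jobs present, of their allocations truncated at $1$. Then $x_jd_j=C_j+(x_j-1)N'_j$, so $c_j=cf_j-(x_j-1)\av{N'_j}$. Since $x_1-1\le\delta/\rho$, it follows that
\begin{equation}\label{eq:c0}
c_0\le\eps c+\frac\delta\rho L_1+\sum_{j=2}^kx_j\av{N'_j}.
\end{equation}
Summing over the jobs with arrival times $\tau\le T$ gives
\[
\E\int_0^TN'_j\,\mathrm dt=\frac{\lambda_j}\lambda\,\E\sum_{\tau\le T}\int_0^{T-\tau}e^{-U(t)-V(t)/x_j}\,\mathrm dU(t).
\]
By distinguishing $V\ge2k/\rho$ from $V<2k/\rho$, and using $x_1\ge1/(2\rho)$, we see that
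\[
e^{-V/x_j}\le e^{-(k-j+1)}+e^{4k}e^{-V/x_1}\qquad(j\ge2).
\]
As $\int e^{-U}\mathrm dU\le1$, we conclude that $\av{N'_j}/\lambda_j\le e^{-(k-j+1)}+e^{4k}L_1/\lambda_1$. Multiply this by $\lambda_jx_j=2^{k-j}\eps c$ and sum over $j\ge2$. Using $c/\lambda_1\le2/\rho$, $2e^4<110$ and \eqref{eq:blindcond}, we obtain
\[
\sum_{j=2}^kx_j\av{N'_j}\le\frac{\eps c}{e-2}+\frac{(2e^4)^k\eps}\rho L_1\le2\eps c+\frac\delta\rho L_1 .
\]
By assumption $\delta L_1/\rho\le\eps c$, so \eqref{eq:c0} yields $c_0\le5\eps c$.

\medskip\noindent\emph{Step 2: class $1$ is delayed.}
Let $t_0:=1/\sigma\le1$. For each job put $Z:=\int_0^{t_0}\zeta(t)\,\mathrm dt$, and let
\[
\overline Z_T:=\frac1{\lambda(T-t_0)}\,\E\sum_{\tau\le T-t_0}Z .
\]
Given $\zeta$, a class-$0$ job reaches age $t_0$ with probability at least $1/e$, and a class-$1$ job does so with probability at least $e^{-1-Z/x_1}$. With Jensen's inequality, this gives
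\[
\E\int_0^TC_0\,\mathrm dt\ge\frac{\lambda_0(T-t_0)}e\,\overline Z_T,\qquad
\E\int_0^TN_1\,\mathrm dt\ge\lambda_1(T-t_0)\,t_0\,e^{-1-\overline Z_T/x_1}.
\]
By the first inequality, $\limsup_r\overline Z_{T_r}/x_1\le ec_0/(\lambda_0x_1)\le40e<109$. The second then gives $L_1\ge e^{-110}\lambda_1/\sigma\ge e^{-110}\eps\lambda/\delta$.
\end{proof}

We now choose the parameters. The lower bound of Theorem~\ref{thm:heavy} is trivial if $\delta\lambda<110^2$, because $\cB_2\ge1$. Otherwise, $k=1$ and $\eps=\delta/110$ satisfy \eqref{eq:blindcond}. Lemma~\ref{lem:blind} and \eqref{eq:optblind} give $\LB\gtrsim\lambda$ and $L^*\lesssim(1+y^2)/\delta$. This completes the proof of Theorem~\ref{thm:heavy}.

For Theorem~\ref{thm:blind} we may assume $y^2\ge110^3$. Let $k\ge1$ satisfy $110^{3k}\le y^2$, and take
\[
\eps:=\Big(\frac\delta{k\lambda}\Big)^{1/3}=\frac{\delta}{(ky^2)^{1/3}} .
\]
Then $110^k\eps\le\delta$ and $\eps^2\lambda/\delta=1/(k\eps)\ge1$, so \eqref{eq:blindcond} holds. By \eqref{eq:optblind}, $L^*\le14\eps^2\lambda/\delta$, and Lemma~\ref{lem:blind} gives
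\[
\cB_{k+1}\gtrsim\frac1\eps=\Big(\frac{k\lambda}\delta\Big)^{1/3}.
\]
The choice $k=1$ gives the lower bound on $\cB_2$. The largest admissible $k$ is of order $\log y$, and gives the lower bound on $\cB_\infty$. \qed

\section{A blind policy with optimal worst-case order}\label{sec:policy}

It remains to prove the upper bound on $\cB_\infty$. The workloads that are worst for {\sc equi} contain rare jobs that consume a great deal of core-time. A blind policy can recognize such jobs by their consumption, and move each to a single core, where it runs without waste.

\subsection{The two-stage policy}

The policy has three parameters $n\ge1$, $w>0$ and $K\in(0,c)$, which are tuned to the workload.
\begin{enumerate}
\item An arriving job joins the \emph{front stage}. When $N_{\rm f}$ jobs are there, each holds $(c-K)/\max\{N_{\rm f},n\}$ cores.
\item A job that has received core-time $w$ without finishing moves to the \emph{back stage}. When $N_{\rm b}$ jobs are there, each holds $\min\{1,K/N_{\rm b}\}$ cores.
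\end{enumerate}

We use the insensitivity of state-dependent processor sharing \cite{Cohen,Kelly}, in the following form. Suppose that jobs arrive as a Poisson process of rate $\lambda$, with i.i.d.\ requirements of mean $\Gamma/\lambda$, and that $j$ jobs share a total service rate $\psi(j)>0$ equally. If the weights $\Gamma^j/\prod_{l=1}^j\psi(l)$ are summable, then the stationary law of the number of jobs is proportional to them.

\subsection{Proof of the upper bound in Theorem \ref{thm:blind}}

We choose $w$ so that moving jobs to the back frees just enough capacity. We then use Lemma~\ref{lem:drift} to show that $w$ is large, which implies that few jobs are moved. Finally, we bound the populations of the two stages.

Assume $y\ge3$ and put $R:=100(\lambda\log y/\delta)^{1/3}$. Then
\begin{equation}\label{eq:R}
100\le\delta R\le100y,\qquad 10^4\lambda/y\le R^2\le10^4\lambda .
\end{equation}
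Fix a workload and a policy of finite cost $L$. If $L\le1/2$, then $\LE\le2L$, as in Section~\ref{sec:proofupper}. Otherwise let $n:=R\Lambda\le3RL$. It suffices to find a blind policy of cost $\lesssim n$.

If $A(n)\le n-1$, then {\sc equi} is such a policy, by Lemma~\ref{lem:equi}. So assume $A(n)>n-1$. Then $n<c$, since $n\ge c$ would give $n-A(n)=\delta n\ge R$. We may therefore use the notation and results of Section~\ref{sec:constraints}. By \eqref{eq:eps} and Lemma~\ref{lem:budget},
\begin{equation}\label{eq:near}
1-\frac1R\le\frac{A(n)}n\le1+\frac2R,\qquad \frac\delta2\le\frac{4\lambda}{R^2\Lambda}.
\end{equation}
The last inequality implies that
\begin{equation}\label{eq:xhat}
\hat x:=\frac R{1000\rho\Lambda}\ge125\log y .
\end{equation}

\medskip\noindent\emph{Step 1: the threshold.}
For every class let $\xi_i:=z/s_i(z)\ge1$, so that $\lambda_i\xi_i=cf_i$. Define
\[
D(w):=\sum_if_i\Big(1-\frac1{\xi_i}\Big)e^{-w/\xi_i}.
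\]
By \eqref{eq:near}, $D(0)=A(n)/n-\rho$ lies in $[\delta-1/R,\,\delta+2/R]$. As $D$ decreases continuously to zero, we can fix $w>0$ with $D(w)=4/R$.

We claim that $w\ge\hat x/2$. By Lemma~\ref{lem:drift}, either $F(\hat x)>1/2$ or $F(\hat x)\ge1/(48\rho\Lambda\hat x)$. In both cases $F(\hat x)\ge20/R$. By Lemma~\ref{lem:budget}, the classes in $H$ with $u_i>z$ have total weight $\sum f_i\le2\eps$. For the other classes in $H$, \eqref{eq:xu} gives $x_i=\xi_i(1+u_i/z)\le2\xi_i$. The classes with $\xi_i>\hat x/2$ thus have total weight at least $F(\hat x)-3\eps\ge14/R$. Hence
\[
D(\hat x/2)\ge\frac{14}R\Big(1-\frac2{125}\Big)e^{-1}>\frac4R,
\]
which proves the claim.

\medskip\noindent\emph{Step 2: few jobs are moved.}
We show that $\nu:=\sum_i\lambda_ie^{-w/\xi_i}$ is at most $n$. The numbers $\omega_i:=f_i(1-1/\xi_i)e^{-w/\xi_i}/D(w)$ form a probability vector. By Jensen's inequality and \eqref{eq:R},
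\[
\sum_i\omega_i\frac w{\xi_i}\le\log\sum_i\omega_ie^{w/\xi_i}=\log\frac{D(0)}{D(w)}\le\log(\delta R)\le6\log y .
\]
If $\xi_i\ge2$, then $\lambda_ie^{-w/\xi_i}\le2cD(w)\omega_i/\xi_i$. These classes contribute to $\nu$ at most
\[
\frac{8c}R\cdot\frac{6\log y}w\le\frac{96\,c\log y}{R\hat x}=\frac{96000\,\Lambda\lambda\log y}{R^2}=0.096\,\delta n .
\]
The classes with $\xi_i<2$ contribute at most $\lambda e^{-\hat x/4}$. We have $e^{-\hat x/8}\le8/\hat x$, and also $e^{-\hat x/8}\le1/y$ by \eqref{eq:xhat}. This contribution is therefore at most $8\lambda/(\hat xy)$. By \eqref{eq:R}, $n=R^2/(1000\rho\hat x)\ge10\lambda/(\hat xy)$. Altogether $\nu\le0.096n+0.8n\le n$.

We complete the choice of parameters by setting
\[
\Delta:=\min\{n,c/R\},\qquad K:=\nu+\Delta\le2n .
\]

\medskip\noindent\emph{Step 3: the front stage.}
A front job holds at most $z$ cores, so its speed is at least its allocation divided by $\xi_i$. A class-$i$ job of size $X$ thus leaves the front after core-time at most $\min\{\xi_iX,w\}$. By \eqref{eq:near}, these bounds amount to a demand per unit of time of
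\[
\Gamma:=\sum_i\lambda_i\xi_i\big(1-e^{-w/\xi_i}\big)=c\Big(\frac{A(n)}n-D(w)\Big)-\nu\le c-\frac{2c}R-\nu\le c-K-\frac cR .
\]
In particular, $K<c$.

By the coupling used in Lemma~\ref{lem:equi}, $N_{\rm f}(t)$ is dominated by a stationary processor-sharing queue with requirements $\min\{\xi_iX,w\}$ and total rate $\psi(j)=(c-K)\min\{j,n\}/n$. By insensitivity, the population of that queue is distributed as $Q_{n,a}$, with $a=n\Gamma/(c-K)\le n(1-1/R)$. Hence \eqref{eq:geom} gives
\begin{equation}\label{eq:front}
\E\big(N_{\rm f}(t)-n\big)^+\le R\qquad\text{for all }t .
\end{equation}

\medskip\noindent\emph{Step 4: the back stage.}
For the analysis only, call a class-$i$ job \emph{marked} if its size exceeds $w/\xi_i$, and reveal its class and mark on arrival. Marked jobs arrive as a Poisson process of rate $\nu$. A back job has already completed at least $w/\xi_i$ units of work. It is therefore marked, and its remaining size is exponential with mean $1$, also given the revealed information.

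Let $N_{\rm m}$ be the number of marked jobs present. Then $N_{\rm m}-N_{\rm f}\le N_{\rm b}\le N_{\rm m}$, and $N_{\rm m}$ decreases at rate at least $\min\{N_{\rm b},K\}$. Put $Y:=(N_{\rm m}-\lceil K+n\rceil)^+$. If $Y>(N_{\rm f}-n)^+$, then $N_{\rm b}\ge K$. The drift of $Y(Y+1)/2$ is thus at most
\[
\nu(Y+1)-Y\min\{N_{\rm b},K\}\le-\Delta Y+\nu+K(N_{\rm f}-n)^+ .
\]
The function $Y(Y+1)/2$ is nonnegative and starts at zero. Dynkin's formula, \eqref{eq:front} and \eqref{eq:R} give, for every $T$,
\[
\frac1T\int_0^T\E Y(t)\,\mathrm dt\le\frac{\nu+KR}\Delta\le\frac{3nR}\Delta=3\max\Big\{R,\frac{nR^2}c\Big\}\lesssim n .
\]
Finally, $N\le N_{\rm f}+\lceil K+n\rceil+Y$ and $\E N_{\rm f}\le n+R\le2n$. The two-stage policy therefore has cost $\lesssim n$, which completes the proof of Theorem~\ref{thm:blind}. \qed

\section{Conclusion}\label{sec:conclusion}

We have determined, up to absolute constants, how much knowledge of the speed-up functions can gain over equal sharing. For two classes at fixed load, the factor can be as large as order $c^{1/3}$, and on the worst workloads this gain requires seeing the classes of the jobs. With more classes the worst case of {\sc equi} deteriorates towards $\sqrt c/\log c$. A tuned limit on core-time removes this additional loss, apart from a factor $(\log c)^{1/3}$ that no blind policy can avoid when the number of classes is unrestricted.

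The workloads that attain these bounds depend on $c$, and mix almost linear speed-up functions with a capped one. By Corollary~\ref{cor}, a model restricted to Amdahl's law cannot exhibit such gains at fixed load. The choice of parametric family in a learning scheme thus also limits how large a benefit the fitted model can predict.

Several questions remain open. For fixed $m\ge3$, our bounds on $\cB_m$ differ by a factor $(\log y)^{1/3}$. The two-stage policy has three tuned parameters, and a simple parameter-free rule with the same guarantee would be preferable. Our lower bounds also do not cover fixed rules that see the classes but do not depend on the speed-up functions. Finally, it would be interesting to allow job sizes that are not exponential, or whose mean depends on the class.

\end{document}
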